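# Robot Routing Games: Finite-Memory Determinacy and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robot routing problem, rewards accumulate at the nodes of a directed graph and decay until a robot collects them. We study the turn-based game in which an adversary chooses some of the moves and the robot maximizes its long-run average reward. The reward of a visit depends on the unbounded time since the previous visit, so the game has infinitely many states.

We prove that both players have optimal finite-memory strategies for all decay profiles that decrease strictly to zero, summable or not. For rational discount factors below 1, truncating elapsed times at a doubly exponential bound preserves the value exactly, and the robot may need doubly exponential memory. Deciding whether the value reaches a threshold is 2EXPTIME-hard when reward rates are written in binary, even if all discount factors are 1/2. With a recent quasipolynomial algorithm for finite mean-payoff games, the problem is 2EXPTIME-complete for rational discount factors in $(0,1]$.

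## 1 Introduction

A robot that serves requests at several sites has a reason to stay away from each of them: the longer it waits, the more it finds. If requests expire, the benefit of waiting diminishes, although it never ends. Dimitrova, Gavran, Majumdar, Prabhu and Soudjani [4] formalized this situation as the *robot routing problem*. They also proposed a two-player version, in which the environment controls part of the route.

They proved NP-hardness, showed that memoryless strategies and latest visitation records are insufficient, and approximated the value by truncating the time since each node's last visit. They asked whether finite memory suffices and whether the value can be computed exactly.

We answer both questions for the two-player game. The main obstacle is that neither player has an evident reason to keep elapsed times bounded. Nodes may be abandoned forever, and an arbitrarily small increase in a reward may make a detour profitable. Moreover, a player cannot simply repeat a good cycle, because the opponent may leave it.

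**Related work.** Klaška et al. [10] study one-player routing with explicitly listed payoffs that are eventually affine in the elapsed time. They obtain optimal periodic schedules of exponential length and PSPACE-hardness. Decaying rewards are never eventually affine. On complete graphs, the one-player problem is a case of recharging bandits [8], whose planning problem for general concave payoffs is NP-hard [11]. The closest result for games is due to Horn et al. [7], who optimize waiting-time penalties in request-response games by bounding the waiting times. Long waits are penalized there, whereas here they can be optimal.

Our upper bound uses the potentials of energy games [1] and an acceleration in the spirit of Karp and Miller [9]. The lower bound builds large counters by repeated squaring, as in Lipton's construction [12]. Section 5 uses the attractor recursion familiar from mean-payoff parity games [3].

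**Contributions.**

- For profiles that decrease strictly to zero, a finite truncation preserves the value, and both players have optimal finite-memory strategies (Theorem 2).
- For rational discount factors below 1, a doubly exponential truncation suffices (Theorem 5).
- The value decision problem is 2EXPTIME-hard with discount factor 1/2 and node-dependent binary reward rates. Doubly exponential memory can be necessary (Theorem 6).
- If some rewards do not decay, the robot may need infinite memory. The adversary does not, and the complexity bounds persist (Theorem 8).

Deterministic membership in 2EXPTIME uses the preprint [13]. No other result depends on it.

## 2 Problem Formulation

**Problem setting.** Let $G=(V,E)$ be a finite directed graph with $n\ge2$ nodes, each with a successor. Every node belongs to the *robot* or the *adversary*, and its owner chooses the next edge. Strategies may depend on the history. A *finite-memory* strategy is implemented by a finite automaton that reads the history.

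For a play $\pi$, the *age* $\mathsf{Last}_\pi(t,v)$ is $t-j$, where $j<t$ is the latest earlier visit to $v$. It is $t+1$ if there is no such visit.

**Reward functions.** Node $v$ has a rate $\lambda(v)\ge0$ and a *decay profile* $1=\Gamma_v(0)>\Gamma_v(1)>\cdots$ tending to zero. A discount factor $\gamma(v)\in(0,1)$ gives the profile $\gamma(v)^i$. A visit at age $a$ yields the expected reward
$$H_v(a)=\lambda(v)\sum_{i<a}\Gamma_v(i).$$
The limit $H_v(\infty)$ may be infinite. We write $\Delta(a)=\sum_v\lambda(v)\Gamma_v(a)$, so $\Delta(a)\to0$. For $a\le a'$,
$$0\le H_v(a')-H_v(a)\le(a'-a)\lambda(v)\Gamma_v(a).\tag{1}$$

The payoff of a play is the limit inferior of its average reward. The value $R_{\mathsf{av}}(v)$ is the supremum of the payoffs that the robot can guarantee from $v$. We say that the adversary *holds the robot to* $r$ if he keeps even the limit superior at most $r$. The *value decision problem* asks whether $R_{\mathsf{av}}(v)\ge r$ for a given rational $r$.

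**Example 1.** Take edges $v\to v$, $v\to u$ and $u\to v$, all controlled by the robot. Let $\gamma=1/2$, $\lambda(v)=1$ and $\lambda(u)=(1+\epsilon)/4$. Visiting $u$ every $g$ steps yields
$$1+\frac{\epsilon-(1+\epsilon)2^{-g}}{2g}.$$
For $\epsilon=0$ it is optimal to abandon $u$. For $\epsilon>0$ the detour is profitable, but only when $g>\log_2(1/\epsilon)$.

**Truncated games.** Call $v$ *active* if $\lambda(v)>0$. A state of $G_K$ is a pair $x=(v,a)$, where $v$ is the current node and $a$ assigns a coordinate in $\{1,\dots,K\}$ to each active node. Its reward is $\rho(x)=H_v(a_v)$, or zero if $v$ is inactive. A move sets the coordinate of $v$ to 1 and increases the others by 1, up to $K$. We write $x\le x'$ if the current nodes agree and the coordinates are ordered pointwise.

Finite mean-payoff games have optimal memoryless strategies for both players [5]. Initial coordinates affect only first visits, so the value $R_K(v)$ of $G_K$ does not depend on them. Truncation lowers rewards, and hence $R_K(v)\le R_{\mathsf{av}}(v)$.

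## 3 Infinite Horizon Rewards: Finite Memory Suffices

**Theorem 2.** *For every game whose profiles decrease strictly to zero, there is a $K$ such that $R_{\mathsf{av}}=R_K$. Both players have optimal finite-memory strategies. The robot can guarantee a total reward of $N R_{\mathsf{av}}(v)-O(1)$ in the first $N$ steps, for all $N$.*

*If the rates are rational and the profiles are computable rational sequences, the value decision problem is decidable.*

We turn a strategy of the adversary in $G_K$ into a strategy in the original game. He maintains a second state, in which ages are raised as far as they can be without benefiting the robot. We show that during a long absence from a node, either the robot repeatedly gives up a fixed amount, or the raised age of that node reaches $K$.

### 3.1 Choice of Constants

Fix a real $r\ge0$. Let $M(\ell)$ be the finite set of averages of at most $\ell$ numbers of the form $H_v(a)$ with $a\le\ell$. Put $L_{-1}=1$. For $k=0,\dots,n$, define
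$$
\begin{aligned}
N_k&=nL_{k-1}^n,\\
\epsilon_k&=\min\bigl(\{1\}\cup\{r-m: m\in M(N_k),\ m<r\}\bigr),\\
B_k&=\min\{a\ge L_{k-1}:\Delta(a)\le\epsilon_k/4\},\\
L_k&=B_k+(n+1)(N_k+1).
\end{aligned}
$$
Set $L=L_n$ and $\delta=\epsilon_n/4$. Let $A=A(r)$ be the least integer with $A\ge4L$ and $\Delta(A)\le\delta/(8L)$, and put $Z=n(A+1)^n$.

Consider all sums of at most $Z$ terms $H_v(a)-r$, where $a\in\{1,\dots,A,\infty\}$. Let $\eta$ be the least positive finite sum, or 1 if there is none. Let $K(r)$ be the least $K\ge A+2$ such that, for every $v$,
$$
\begin{cases}
H_v(K)>Zr&\text{if }H_v(\infty)=\infty,\\
Z\bigl(H_v(\infty)-H_v(K)\bigr)<\min(\eta,\delta/2)&\text{otherwise.}
\end{cases}\tag{2}
$$

**Proposition 3.**

1. *If $R_K(v_0)<r$ for some $K\ge A(r)+2$, the adversary can hold the robot to a number below $r$.*
2. *If $R_{K(r)}(v_0)\le r$, he can hold the robot to $r$ with at most $nK(r)^{2n}$ memory states.*

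### 3.2 The Adversary's Strategy

Fix $K\ge A+2$ and $r'\in[r-\delta,r]$ with $R_K(v_0)\le r'$. For a state $x$ of $G_K$, let
$$h(x)=\inf_{\text{adversary}}\ \sup_{\text{robot}}\ \sup_{N\ge0}\ \sum_{t<N}\bigl(\rho(x_t)-r'\bigr),\qquad x_0=x.$$
This nonnegative function has three properties.

- **(H1)** It is finite at states with current node $v_0$. Under an optimal memoryless strategy of the adversary, all reachable cycles have mean at most $r'$.
- **(H2)** We have $h(x)\ge\rho(x)-r'+h(x')$ for every successor $x'$ of a robot state, and for some successor of an adversary state.
- **(H3)** It is monotone. Raising coordinates that are at least $B$ by at most $\ell$ raises $h$ by at most $\ell\Delta(B)$. This follows from (1), since only first visits are affected.

The adversary stores states $z\le y$ with $h(z)=h(y)$, where $y$ is maximal among the states with this value of $h$. Initially $z=(v_0,1,\dots,1)$. At his own nodes he chooses a move satisfying (H2) at $y$.

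After a move by either player, let $y^\circ$ and $z^\circ$ be the successors of $y$ and $z$, except that any coordinate $A+1$ of $z^\circ$ is lowered to $A$. Then
$$h(z^\circ)\le h(y^\circ)\le h(y)-\rho(y)+r'\le h(z)-\rho(z)+r'.\tag{3}$$
The difference between the two ends of (3) is the *slack* of the step. A step is *lossy* if its slack is at least $\delta$. The memory is updated as follows.

1. If the slack is zero, choose a maximal $y'\ge y^\circ$ with $h(y')=h(z^\circ)$. Otherwise choose a maximal $y'\ge z^\circ$ with this value.
2. Obtain $z'$ from $z^\circ$ by *promoting* to $K$ every coordinate $u$ with $z^\circ_u\ge L$ and $y'_u=K$.

Since $z^\circ\le z'\le y'$, the three states have the same value of $h$. Thus the slack equals
$$h(z)-\rho(z)+r'-h(z').\tag{4}$$
The coordinate $z_u$ is $K$ if $u$ has been promoted since its last visit. Otherwise it is the minimum of $A$ and the true age. In particular, $z$ takes at most $Z$ values, whatever $K$ is.

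**Lemma 4.** *Suppose that an interval of $L$ steps contains no lossy step. Then $r'=r$, and at some time in the interval $y_u=K$ for every active node $u$ not visited in the interval.*

*Proof.* We prove the statement by induction on $k$, for intervals of length $L_k$ whose set $S$ of visited active nodes has size at most $k$. If a subinterval of length $L_{k-1}$ misses a node of $S$, apply the induction hypothesis to it.

Otherwise, after the first $B_k$ steps, the coordinates of $z$ in $S$ are true ages of at most $L_{k-1}$, and the other coordinates are at least $B_k$. Divide the rest of the interval into $n+1$ blocks of length $N_k+1$. Each coordinate outside $S$ is promoted at most once, so some block contains no promotion. In that block there are times $t<t'$ with the same current node and the same $z$-coordinates in $S$.

Put $\ell=t'-t$, and let $m\in M(N_k)$ be the mean of $\rho(z)$ over $[t,t')$. By (H3),
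$$0\le h(z_{t'})-h(z_t)\le\ell\epsilon_k/4.$$
By (4), the total slack in $[t,t')$ is
$$\ell(r'-m)-\bigl(h(z_{t'})-h(z_t)\bigr).$$
If $m<r$, this is at least $\ell(\epsilon_k-\delta-\epsilon_k/4)\ge\ell\delta$, which gives a lossy step. Hence $m\ge r\ge r'$. Slacks are nonnegative, so $m=r=r'$, all these slacks vanish, and $h(z_{t'})=h(z_t)$.

Consequently, at every step of $[t,t')$ we have $\rho(y)=\rho(z)$, and the next $y$ dominates the successor of the current $y$. Let $u$ be an active node visited in $[t,t')$. At its first visit $y_u=z_u<K$, because $H_u$ is strictly increasing. Therefore
$$y_{t,u}=z_{t,u}=z_{t',u}\le y_{t',u}.$$
Every other active node satisfies $y_{t',u}\ge\min(K,y_{t,u}+\ell)$. Thus $y_{t'}\ge y_t$, and the two states have the same value of $h$. Maximality gives $y_{t'}=y_t$, so all these other coordinates equal $K$. ∎

### 3.3 Proofs of the Main Statements

*Proof of Proposition 3.* For the first part, take $r'=\max(R_K(v_0),r-\delta)<r$. By Lemma 4, every $L$ consecutive steps include a lossy one. Summing (4) gives
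$$\sum_{t<N}\rho(z_t)\le Nr'-\delta\lfloor N/L\rfloor+h(z_0).$$
A visit to $u$ at age $a$ yields at most $\rho(z)+a\lambda(u)\Gamma_u(A)$, and the ages at the visits to $u$ sum to at most $N$. Hence the adversary holds the robot to $r'-\delta/L+\Delta(A)<r$.

For the second part, take $r'=r$ and $K=K(r)$. Define $\rho^\infty(z)$ like $\rho(z)$, reading the coordinate $K$ as $\infty$. Fix a play. Consider a simple cycle formed from its transitions $(z_t,z_{t+1})$, of which $j$ are lossy. It has at most $Z$ transitions, and (4) gives $\sum(\rho-r)\le-j\delta$ on it.

By (2), the cycle contains no state with $\rho^\infty=\infty$, and
$$\sum(\rho^\infty-r)<-j\delta+\min(\eta,\delta/2).$$
This sum is therefore at most $-j\delta/2$. For $j=0$, this uses the definition of $\eta$.

Each state with $\rho^\infty=\infty$ thus occurs at most once in the play. Choose $t_0$ after all these occurrences, and let $J_N$ count the lossy steps before time $N$. Decomposition into simple cycles gives
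$$\sum_{t_0\le t<N}\rho^\infty(z_t)\le Nr-\delta J_N/2+O(1).\tag{5}$$

The true reward exceeds $\rho^\infty$ only at a visit to a node $u$ of age $a>A$ that has not been promoted since its last visit. By Lemma 4, every interval of $L$ steps in this absence, once the age has reached $L$, contains a lossy step. The absence therefore contains at least $a/L-2\ge a/(2L)$ lossy steps. By (1), the total excess before time $N$ is at most
$$2L\Delta(A)J_N\le\delta J_N/4.$$
Together with (5), this proves the claim. ∎

*Proof of Theorem 2.* Let $r$ be the infimum of the numbers to which the adversary can hold the robot from $v$. Then $R_K(v)\le R_{\mathsf{av}}(v)\le r$ for all $K$. The first part of Proposition 3 forces equality for $K\ge A(r)+2$. The second part gives the adversary's strategy.

The robot follows an optimal memoryless strategy of $G_K$. All cycles reachable under it have mean at least $r$, which gives the bound $Nr-O(1)$.

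Finally, for a rational threshold $r\ge0$ and computable data, $A(r)$ is computable. We have $R_{\mathsf{av}}(v)\ge r$ if and only if $R_{A(r)+2}(v)\ge r$. ∎

## 4 Computing $R_{\mathsf{av}}(v)$

In this section the rates and the discount factors $\gamma(v)\in(0,1)$ are rationals written in binary. Let $b$ be the input length.

### 4.1 Exact Computation

Threshold problems for finite mean-payoff games are in NP ∩ coNP [14]. By [13], the values and optimal memoryless strategies of such a game, with binary weights and encoding length $S$, can be computed deterministically in time $2^{O(\log^2S)}$.

**Theorem 5.** *In Theorem 2, the truncation bound and both memory sizes can be taken to be at most*
$$2^{\,b\cdot2^{O(n^2\log n)}}.$$
*The value is rational. The value decision problem is in 2NEXPTIME ∩ co-2NEXPTIME. Using [13], the value and an optimal robot strategy are computable in doubly exponential time.*

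*Proof.* Let $Q\le2^b$ be the product of the input denominators. The denominator of $H_v(a)$ divides $Q^a$, so the elements of $M(\ell)$ have denominators at most $2^{2b\ell}$. The numbers $H_v(\infty)$ have a common denominator at most $Q$. Since $\gamma(v)\le1-2^{-b}$, both $\Delta(a)$ and $H_v(\infty)-H_v(a)$ are below $2^{-p}$ once $a\ge2^{O(b)}p$, for $p\ge1$.

First suppose that $r$ has denominator at most $2^\beta$, where $\beta\ge2^b$. Then $\log(1/\epsilon_k)\le\beta+2bN_k$, and so
$$L_k\le\max(L_{k-1},\beta)^{O(n)}.$$
Also $\log(1/\eta)\le\beta+b(A+1)$. It follows that $K(r)\le\beta^{E}$, where $E=2^{O(n\log n)}$.

If this $r$ is below $R_{\mathsf{av}}(v)$, Proposition 3 gives $R_K(v)>r$ for $K=K(r)$. The number $R_K(v)$ is the mean of a simple cycle of $G_K$, so it belongs to $M(nK^n)$. Enlarging $E$ within the same bound, we obtain
$$r<R_{\mathsf{av}}(v)\quad\Longrightarrow\quad R_{\mathsf{av}}(v)-r\ge2^{-\beta^E}.\tag{6}$$

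Now define the constants of Section 3.1 for $r=R_{\mathsf{av}}(v)$. Applying (6) to the elements of $M(N_k)$ gives $\log(1/\epsilon_k)\le(2bN_k+2^b)^E$. Hence
$$L_k\le\max(L_{k-1},2^b)^{O(nE)},$$
and $A(r)$ satisfies the stated bound. Thus $r=R_{A(r)+2}(v)$ is rational, with bit length of the same order. The estimate for rational thresholds now bounds $K(r)$ as well.

The truncated game has doubly exponential encoding length, so the algorithmic statements follow from [14] and [13]. ∎

### 4.2 Hardness of Exact Computation

**Theorem 6.** *The value decision problem is 2EXPTIME-hard even when $\gamma(v)=1/2$ for all $v$. There are such games of size polynomial in $\nu$ in which every optimal finite-memory robot strategy has $2^{\Omega(2^\nu)}$ states.*

**Clock games.** We use an intermediate model. A *clock game with decay $q$* has Boolean state variables and weighted clocks. In each *tick*, the adversary chooses an input bit, never choosing 1 twice in succession. The robot then chooses the next state and a set of clocks to reset. A Boolean circuit specifies the legal choices, and it forbids resetting a clock in consecutive ticks.

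Resetting a clock of weight $c$ and age $a$ costs $cq^a$. A state variable may also carry a rational *toll* of either sign, paid whenever it is true.

**Lemma 7.** *For each language in 2EXPTIME there is a polynomial $p$ with the following property. Given a word $\omega$ and a power of two $T\ge1000p$, where $p=p(|\omega|)$, we can construct in time polynomial in $T$ a clock game with decay $q=2^{-T}$. It has at most $p$ variables, gates and clocks, clock weights in $[\sqrt q/p,1]$, and tolls in $[-q,q]$. Moreover:*

1. *Every finite play, from any state and any ages, costs at least $-q$.*
2. *If $\omega$ is in the language, the robot can play forever from a designated state, with any initial ages of at least 2, keeping the total cost at most $q$.*
3. *Otherwise, from every state, the adversary can force the cost of every infinite play to tend to infinity.*

The proof is in the appendix.

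*Proof of Theorem 6.* Take $T=\Theta(p)$ with a sufficiently large constant. A node of *weight* $w$ has rate $w/2$, so a visit at age $a$ yields $w-w2^{-a}$. Call $w2^{-a}$ its *loss*. Unspecified weights are zero. One tick will correspond to a *round* of $T$ steps.

**Storing bits without noise.** A *switch* is a fork followed by two alternative nodes of equal weight. It is traversed once per round, and the chosen node is its Boolean value. It *stalls* if its value repeats.

For a switch of weight 1, a maximal run of $\ell$ equal values accounts for the loss
$$(\ell-1)q+q^{\ell+1}=\ell q^2+e(\ell).$$
Here $e(1)=0$, $e(2)=\kappa:=q(1-q)^2$, and $e(\ell)\le\kappa+(\ell-2)q$ for $\ell\ge2$. Thus an isolated stall costs exactly $\kappa$.

A round consists of a *writing half* and a *copying half*. The writing half contains the following switches. The input switch comes first and belongs to the adversary. The others belong to the robot.

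- *Parity.* One switch of weight 1 never stalls.
- *State bits.* A bit is the exclusive or of two switches $x^0,x^1$. Switch $x^i$ may stall only in rounds of parity $i$. It has a partner that stalls in exactly those rounds of parity $i$ in which $x^i$ does not. All four switches have weight 1. The bit can change freely, at the price of exactly one isolated stall per round.
- *Tolls.* A toll $\theta$ with $|\theta|\le2q$ uses the same arrangement, where $x^i$ stalls precisely when the toll is due. The switches $x^i$ have weight $3+\theta/(2\kappa)\in[1,5]$, and their partners have weight 3.
- *Clocks.* A clock of weight $c$ is a switch of weight $c$ whose values mean “reset” and “no reset”. The first node has exactly the required loss. The second has loss $cq$ per round, less $c(2q-q^2)$ per reset. An additional toll cancels this correction.
- *Input.* The input switch has weight 1. The first stall of a run is read as input 1 and triggers the toll $-\kappa$. All other rounds are read as input 0, and further stalls trigger the toll $-q$.

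The copying half contains robot-owned copies of the parity, state and toll switches, with the same weights. They must repeat the values just written. A toll $\theta$ therefore adds exactly $\theta$ to the loss.

We include among the state bits the gate values of the circuit and the last two values of the input switch. All rules then become $O(p)$ clauses of constant width, each referring to two consecutive halves. Clock switches occur only in clauses whose later half is the writing half.

**The graph.** Each half has length $T/2$. It starts with an *exit* node of the robot, a *check* node of the adversary, and a *ballast* node. Its switches occupy positions between $T/4$ and $0.26T$, and the rest is padding. Choose the ballast weights so that every traversal of a half has the same total weight $W=O(p)$, of which the ballast contributes at least $3W/4$.

Let $C=O(pq)$ be the constant loss per round of the switches, as described above, and of the ballast nodes. Put
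$$r=(2W-C)/T.$$
The *charge* of a visit is its loss minus $C/T$. Thus
$$\text{reward}-r=(w-2W/T)-\text{charge}.\tag{7}$$

Along consecutive rounds that obey the clauses, the total charge equals the cost in the clock game up to $O(pq)$, with two exceptions. Repeated stalls of the input switch may lower it. First visits at ages below $T$ may raise it.

Let $\psi(u)$ be the sum of $w-2W/T$ over the positions before $u$ in its half. Then $\psi(u)>0$ at switch nodes. With $F=2^{-7T/8}$, add two kinds of side paths.

- *Challenges.* At a check node, the adversary may select a clause about the last two halves. The robot selects one of its literals. The play passes through a private weighted node and enters the switch node $u$ that *falsifies* the literal. The private weight is $\psi(u)+2F+8W/T$.
- *Restarts.* From an exit node, the robot may pass through $2T$ padding nodes and one private weighted node to the ballast of the writing half. The private weight, about $4W$, is chosen so that the sum of $w-2W/T$ is $F$ less than on the ordinary route from an exit to its ballast.

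By (7), the sum of $\text{reward}-r$ along any prefix is
$$2F\cdot\#\text{challenges}-F\cdot\#\text{restarts}-\text{total charge}+O(W).\tag{8}$$

Suppose that a challenge follows two complete halves. If the selected literal is true, then $u$ has age at least $T$ and loss $O(q)$. If it is false, $u$ has age at most $3T/4+4$. For a clock switch the age is at most $T/4+4$. In either false case the loss is at least $2^{-3T/4-4}/p\ge4F$. Also, all the $O(pq)$ terms are much smaller than $F$.

**Correctness.** Start at an exit node. Suppose that $\omega$ is in the language. The robot restarts and follows Lemma 7(2), acting as if the copying half held the designated state. This is safe, since all switch nodes are old after a restart.

When challenged, the robot selects a true literal. It then finishes the half through the switch nodes not used in their last traversal, and restarts. All the remaining forks of that half are its own. Each such episode contributes at least $F-O(pq)>0$ to (8), and an unfinished episode loses a bounded amount. Hence the value is at least $r$.

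Suppose that $\omega$ is not in the language. The adversary never stalls twice in succession, follows Lemma 7(3), and challenges exactly when two consecutive complete halves violate a clause. By Lemma 7(1), a stretch between side paths contributes at most $O(pq)$ to (8). Each side path, including the challenged visit, contributes at most $-F+O(pq)$.

If there are infinitely many side paths, (8) tends to $-\infty$. If there are finitely many, it does so by Lemma 7(3). The guarantee $NR_{\mathsf{av}}-O(1)$ in Theorem 2 then implies that the value is below $r$.

All weights have polynomial bit length, so this is a polynomial-time reduction. The memory bound is proved at the end of the appendix. ∎

## 5 Generalizations of the Model

**Rewards that do not decay.** The model of [4] also allows *persistent* nodes, with $\gamma(u)=1$ and $H_u(a)=\lambda(u)a$. The robot may then need infinite memory. In Example 1, put $\gamma(u)=\lambda(u)=1$. Visiting $u$ at the square times yields payoff 2. An ultimately periodic path either abandons $u$ or loses $1/2$ with positive frequency, and so yields less.

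**Theorem 8.** *If persistent nodes are allowed, the adversary still has an optimal finite-memory strategy. For rational rates and discount factors in $(0,1]$, the value is rational and computable. Using [13], it is computable in doubly exponential time, and the value decision problem is 2EXPTIME-complete.*

*Proof.* A *subarena* is a set $X$ in which every node has a successor. Let $\lambda_X$ be the total rate of its persistent nodes. Let $D_X(v)$ be the value in $X$ when these rates are set to zero. A player's *attractor* of a set consists of the nodes from which that player can force a visit to the set.

Fix $r$. By induction on $|X|$, we partition $X$ into two regions. In the adversary's region he holds the robot to $r$ with finite memory. In the robot's region it guarantees $r'N-O(1)$ for some $r'>r$.

Let $Y=\{v:D_X(v)+\lambda_X\le r\}$. If $Y$ is empty, consider for each persistent $u\in X$ the subarena $X_u$ obtained by removing the robot's attractor of $u$. If some $X_u$ has a nonempty adversary region, take that region as $Y$.

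Suppose that this gives a nonempty $Y$. The adversary wins from $Y$ in $X$, by Theorem 2 or by induction. Remove his attractor of $Y$ and partition the rest inductively. He cannot leave the rest, and he wins if the robot does. This gives the partition of $X$.

Otherwise the robot wins everywhere, by playing in rounds. It first follows a $D_X$-optimal strategy for $M$ steps. It then treats the persistent nodes $u$ in turn. While the play is in $X_u$, it follows its winning strategy there. If the play leaves $X_u$, it forces a visit to $u$.

Credit $\lambda(u)$ to each time step at or after which $u$ is visited. These credits sum to the reward of $u$. In a completed round, each of the first $M$ steps receives credit $\lambda_X$. Every other part of the round earns at least what it would earn as a fresh game. So, for some $r''>r$, a completed round of length $\ell$ earns at least $r''\ell-O(1)$, with a constant independent of $M$. An unfinished round falls short by a further $O(M)$ at most. Choosing $M$ large completes the induction.

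The partition depends only on comparisons of $r$ with the at most $n2^n$ numbers $D_X(v)+\lambda_X$. Thus the value is one of these numbers, and the adversary attains it. Theorem 5 computes them, and Theorem 6 gives hardness. ∎

## 6 Conclusion and Open Problems

When all rewards decay to zero, robot routing games are determined with finite memory, and the values of their truncations eventually equal the true value. For rational discount factors, doubly exponential memory suffices and is sometimes needed.

Our lower bound uses node-dependent rates of high precision. We have not determined the complexity when both $\lambda$ and $\gamma$ are node-invariant, or when the graph is undirected. We also leave open how much memory the adversary needs.

## Appendix: Missing Proofs from Section 4

We prove Lemma 7. Alternating exponential space equals 2EXPTIME [2], and a tape can be encoded in a constant number of counters [6]. It therefore suffices to simulate an alternating counter machine whose counters and running time are bounded by $2^{2^\nu}$, where $\nu$ is polynomial in $|\omega|$.

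We store numbers in the times at which clocks are reset. Convexity makes unauthorized changes costly. Correct storage also has a tiny positive cost, which we cancel exactly with the missing tail of a geometric series.

### A.1 Counters

For a sufficiently large constant $a$ and $0\le i\le\nu$, put
$$8D_i=2^{2^{i+a}},\qquad J_i=(8D_i)^2,\qquad P_i=J_iD_i.$$
Thus $D_{i+1}=8D_i^2$. At level $i$, time is divided into *frames*, intended to last $D_i$ ticks. Four frames form a *step*. Each level has $m=O(\nu)$ counters, where $m\ge2$, with range $\{0,\dots,D_i-1\}$. In a step, each counter can be incremented, decremented or left unchanged. It can also be tested for either end of its range.

Level 0, including its frames, is implemented by state bits. At higher levels a counter consists of four clocks. The circuit requires each clock to be reset once per frame. The position of this reset in the frame is its *phase*. At the end of a step all four phases agree, and their common value is the value of the counter. The circuit performs the two tests by observing resets in the first and last tick of a frame.

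An increment moves the four phases up by one, in four successive frames. A decrement moves them down. To keep the value unchanged, the first clock moves one position towards the interior of the range and back, twice.

The circuit enforces only the relative positions of the four resets. These lie within two consecutive ticks, so constantly many bits per counter suffice. Up to a permutation, the change of phases from one frame to the next must therefore be
$$(d\pm1,d,d,d)$$
for some integer $d$. We call $d\ne0$ an *error*, dated at the end of the frame.

Frames of level $j\ge1$ are generated by a counter of level $j-1$ that sweeps up and down, pausing for one step at each end. A sweep takes $2D_{j-1}$ steps, which is $D_j$ ticks. Four more counters of level $j-1$, with constantly many bits, group the frames into *periods* of $(8D_{j-1})^4=J_j$ frames.

A frame or period ends when its generating program is in its initial state and its counters test zero. Consequently, a frame or period of level $j$ that contains no lower-level error has its intended length. From any configuration, a period ends within $O(P_j)$ ticks unless a lower-level error occurs.

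**The cost of storage.** Give all counter clocks of level $j$ a weight $c_j$, to be chosen below. Put
$$s=\frac{q^{-1}-q}{2},\qquad f(d)=q^d-1+sd,\qquad \varphi=\frac{q+q^{-1}}2-1.$$
The function $f$ is convex, with $f(0)=0$ and $f(\pm1)=\varphi>0$. Hence $f(d)\ge\varphi$ for every nonzero integer $d$.

Between frames of the intended length, a reset with phase change $d$ costs
$$c_jq^{D_j}\bigl(1+f(d)-sd\bigr).\tag{9}$$
The four values of $f$ in one counter sum to $\varphi$ without an error, and to at least $3\varphi$ with one. The terms $sd$ telescope. Apart from these terms, a period of intended frames therefore costs at least
$$c_jmJ_j(4+\varphi)q^{D_j},\tag{10}$$
with equality if it has no errors. Each error adds at least $2\varphi c_jq^{D_j}$.

### A.2 Cancelling the Cost of Storage

Both $T$ and $\log_2J_j$ are powers of two. We can therefore write $J_j=q^{-e_j}J_j'$, with an integer $e_j\ge0$ and $1\le J_j'\le q^{-1/2}$. Set
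$$g_j=D_j-e_j-2,\qquad c_j=\frac{2}{mJ_j'(1-q)(1+6q+q^2)}.$$
Then $\sqrt q/m\le c_j\le2/m$, and (10) equals $q^{g_j+1}/(1-q)$.

Each level $j\ge1$ has one more clock, of weight 1, called its *printer*. When idle, the printer is reset at ages 2 or 3, and tolls refund these costs exactly. The circuit remembers the last three ticks to recognize such resets. It keeps the idle printer on even ticks, which include all frame boundaries.

At the start of each period of level $j$, we start a program that resets the printer once at each age $3,4,\dots,g_j$, idling in between. The costs of these resets are not refunded individually. On completion, the program triggers the single toll $-q^3/(1-q)$. If the period ends first, the program is aborted without this toll. A correct execution has net cost
$$\sum_{g=3}^{g_j}q^g-\frac{q^3}{1-q}=-\frac{q^{g_j+1}}{1-q},\tag{11}$$
which cancels (10).

The program runs in stages $i=0,\dots,j-1$. Stage $i$ handles the ages $2D_i\le g<2D_{i+1}$, except that the first stage starts at 3 and the last ends at $g_j$. It uses constantly many private counters of level $i$, which it first sets to zero. This assignment ensures that the expensive terms of (11) depend only on counters that are expensive to corrupt.

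To produce an age $g=xD_i+y$ with $y<D_i$, the stage stores $y$ in one counter. It stores $x<16D_i$ in another counter and four bits. It resets the printer at a step boundary, counts $x$ frames, and resets it again together with the fourth clock of the counter holding $y$. Restoring and updating the counters takes $O(D_i)$ steps.

The last stage enumerates downwards from $D_j-1$ and skips the first $e_j+1$ values, which requires $O(\nu)$ state bits. The whole program takes $O(D_j^2)$ ticks. For large $a$, it fits into a period of $P_j=64D_j^3$ ticks.

### A.3 The Simulation and Its Correctness

The counters of level $\nu$ simulate the alternating machine repeatedly, starting from zero each time. Universal choices are read from the input bit at step boundaries. A timeout counter ensures that an error-free run ends from any configuration. A run that does not accept triggers the toll $q$.

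The size of the circuit is polynomial in $|\omega|$, independently of $T$. Choose $p$ to dominate this size.

Suppose that the machine accepts. The robot starts with all counters at zero, makes no errors, and follows an accepting strategy. Costs (10) and (11) cancel in every complete period. The first resets, the telescoping terms and the unfinished periods contribute $O(pq^2)\le q$. This proves (2) of Lemma 7.

Now consider any finite play from any state. Discard the nonnegative counter costs of the first three frames and the unfinished last frame of each level, and ignore errors in those frames. On each level, the first two periods and the last period can lower the following estimates by only $O(q^2)$, since each contains at most one completion toll. All other periods begin after the discarded initial frames of every lower level.

Call a period of level $j$ *clean* if neither it nor its predecessor contains a lower-level error. In clean periods, (10) covers (11), and each error of level $j$ adds at least
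$$2\varphi c_jq^{D_j}\ge q^{D_j}.$$
Over a maximal run of clean periods, the telescoping terms of (9) subtract at most
$$4mc_jsD_jq^{D_j}\le q^{2D_{j-1}}.$$

For a period that is not clean, let $i<j$ be the lowest level of an error in it or its predecessor. Its counter costs are nonnegative. If its printer program completes, all stages below $i$ have run correctly, so all ages from 3 to $2D_i-1$ have been paid for. Its net printer cost is therefore at least $-2q^{2D_i}$. Including the telescoping terms of the next clean run, the period has a deficit of at most $3q^{2D_i}$. Assign this deficit to one of those errors of level $i$. The errors at any one tick receive at most $2\nu$ assignments.

Call an error of level $i$ *paid* if its own period is clean. An unpaid error lies within $O(P_i)$ ticks of a lower-level error. By iteration, every error of level $i$ lies within $O(P_i)$ ticks of a paid error of some level $i'\le i$. Transfer its assigned deficits to that error. A paid error of level $i'$ receives in total at most
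$$\sum_{i\ge i'}O(\nu P_i)\,q^{2D_i}\le\tfrac12q^{D_{i'}}.$$
We conclude that the cost of the play is at least
$$-O(pq^2)+\tfrac12q^{D_\nu}\cdot\#\text{paid errors}+q\cdot\#\text{non-accepting runs}.\tag{12}$$
This proves (1) of Lemma 7.

Suppose that an infinite play has infinitely many errors. At the lowest level with infinitely many errors, all sufficiently late periods are clean. Hence (12) tends to infinity. If there are only finitely many errors, all sufficiently late runs simulate the machine correctly. When the machine rejects, the adversary makes each of these runs fail, and (12) again tends to infinity. This proves (3) of Lemma 7. ∎

### A.4 The Memory Bound in Theorem 6

Apply the construction with $\nu$ levels to a machine that always accepts. Let the adversary always supply input 0 and challenge violated clauses as in Section 4.2. This strategy needs $2^{O(T)}$ memory states.

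Against an optimal robot strategy with $M$ states, the play is ultimately periodic, with period at most $M2^{O(T)}$. Its average reward is at least $r$, so (8) is bounded below. It therefore has finitely many side paths and, by (12), finitely many errors.

From some time on, every counter clock of level $\nu$ is thus reset infinitely often, always at an age of at least $D_\nu-1$. Hence $M2^{O(T)}\ge D_\nu-1$. Since $T$ is polynomial in $\nu$, we obtain $M=2^{\Omega(2^\nu)}$. ∎
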